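# Safe Explicable Planning via a Maximum Principle

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent working with a human may have to depart from its optimal behavior to meet the human's expectations. Safe Explicable Planning, introduced by Hanni, Boateng, and Zhang, limits this departure by bounding the agent's return from below in every state. Their main theorem states that the policy descent search PDT+ finds all Pareto optimal safe policies. We give a simpler proof based on one observation: the difference between the values of two policies cannot have a positive maximum at a state where the policies agree. It follows that restoring the optimal action at a state of largest regret lowers no value, which gives every safe policy other than the root an explicit parent in the search. The proof needs no policy improvement theorem, non-stationary policies, limits, or matrix inverses. A three-state example illustrates the argument and shows that the companion guarantee claimed for the greedy search PAG+ is false.

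## Introduction

People judge an agent by their own picture of what it can do, and that picture is often inaccurate. Explicable planning (Zhang et al. 2017) responds by favoring behaviors that look sensible to the observer. Since such behaviors may be dangerous in reality, Hanni, Boateng, and Zhang (2024) admit only policies that retain a prescribed fraction of the optimal return in every state. Their exact method, PDT+, starts from an optimal policy, changes one action at a time without increasing the agent's values, and abandons a branch once it becomes unsafe. Their Theorem 1 asserts that no Pareto optimal policy is missed.

To see why this needs proof, consider a robot in two adjoining rooms, $x$ and $y$, each with an exit. Its optimal policy always leaves through $x$, whereas the human expects it to leave through $y$. Both policies may be safe, but moving from one to the other takes two changes. If the action in $x$ is changed first, each room sends the robot to the other, and it never leaves. The changes must therefore be made in a suitable order.

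We obtain such an order by working backward from the target policy, always undoing the change at the state where the current policy loses the most. The same two-line lemma shows that this step preserves safety and that PDT+ can take it in the forward direction. We prove the full theorem, allowing ties, rewards of either sign, and any optimal policy as the root.

## RELATED WORK

The closest work is the proof of Hanni, Boateng, and Zhang (2024), which is the only proof of the theorem known to us. We keep its induction on the number of changed actions and its reason why action pruning is harmless. The difference lies in the inductive step. They first establish a descent lemma through an infinite sequence of non-stationary policies, and also use its counterpart for ascent. They then argue that if every single restoration of an optimal action were harmful, making all of them together would be harmful too. That inference calls for the multi-state form of the policy improvement theorem. Choosing the state by its regret removes all three ingredients.

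Single-action changes have also been studied in the analysis of policy iteration. Mansour and Singh (1999, Lemma 3) show that policies differing in one state are comparable, and Dadashi et al. (2019) extend this to stochastic policies. Hollanders et al. (2016, Propositions 3 and 4) construct monotone paths of such changes from the policy improvement theorem and its optimality criterion. These facts can alternatively be derived by expressing value differences through the nonnegative matrix $(I-\gamma P_\pi)^{-1}$ (see Scherrer 2016, Lemma 10). In a similar spirit, Dai and Goldsmith (2010) rank policies by searching one change away from those already ranked. Our proof uses none of these results.

Examining a Bellman equation at a maximizing state is a classical device. It is the discrete maximum principle, a one-sided form of the contraction argument in dynamic programming (Denardo 1967), and we claim no novelty for it. Our contribution is to apply it to a sum of two value differences that are arranged to peak at the same state.

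## PROBLEM FORMULATION

The agent's model $\mathcal M_R$ and the human's model $\mathcal M_R^H$ are discounted Markov Decision Processes with a common finite state set $\mathcal S$ and common finite action sets $\mathcal A(s)$. Their transitions, rewards, and discount factors may all differ. Policies are stationary and deterministic, and inequalities between functions are meant in every state.

We write $\mathcal T$, $r$, and $\gamma\in[0,1)$ for the transitions, expected rewards, and discount factor of $\mathcal M_R$. The values of a policy $\pi$ in this model satisfy

$$
Q^\pi(s,a)=r(s,a)+\gamma\sum_{s'}\mathcal T(s'|s,a)\,V^\pi(s'),\qquad V^\pi(s)=Q^\pi(s,\pi(s)). \tag{1}
$$

The problem is posed relative to an optimal policy $\pi^*$ of $\mathcal M_R$, with values $V^*$ and $Q^*$. As usual, $V^*\ge V^\pi$ for every $\pi$, and $V^*(s)=\max_a Q^*(s,a)$ (Puterman 1994, Chapter 6). We assume nothing else about MDPs.

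Let $V_H^\pi$ denote the value of $\pi$ in $\mathcal M_R^H$. We say that $\pi$ *dominates* $\sigma$ if $V_H^\pi\ge V_H^\sigma$ and $V_H^\pi\ne V_H^\sigma$.

**Definition 1** (Hanni, Boateng, and Zhang 2024)**.** Given $\delta\in(0,1]$, a policy $\pi$ is *safe* if $V^\pi\ge\delta V^*$. The *Pareto set* $\Pi^*_{\mathcal E}$ consists of the safe policies that no safe policy dominates.

## SAFE EXPLICABLE PLANNING

We treat action pruning first and the tree search second. Both rely on the following identity for any two policies $\pi$ and $\sigma$, obtained by subtracting two instances of Eqn. (1):

$$
Q^\pi(s,\sigma(s))-V^\sigma(s)=\gamma\sum_{s'}\mathcal T(s'|s,\sigma(s))\,\bigl[V^\pi(s')-V^\sigma(s')\bigr]. \tag{2}
$$

### Action Pruning

PDT+ considers only the actions in

$$
\widetilde{\mathcal A}(s)=\{a\in\mathcal A(s)\mid Q^*(s,a)\ge\delta V^*(s)\}.
$$

For $\pi=\pi^*$, the right side of Eqn. (2) is nonnegative. Hence every safe $\sigma$ satisfies $Q^*(s,\sigma(s))\ge V^\sigma(s)\ge\delta V^*(s)$, that is,

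$$
\sigma(s)\in\widetilde{\mathcal A}(s)\quad\text{for all } s. \tag{3}
$$

### Policy Descent Tree Search (PDT)

When it expands a policy $\pi$, the search tries each replacement of $\pi(s)$ by an action $a\in\widetilde{\mathcal A}(s)$ that passes the *descent test*

$$
Q^\pi(s,a)\le Q^\pi(s,\pi(s)). \tag{4}
$$

If the resulting policy is safe, we call it *accepted*.

> **Algorithm 1: PDT+** (Hanni, Boateng, and Zhang 2024)
>
> 1. Set $\Pi_{\mathcal E}\gets\emptyset$ and push $\pi^*$ onto the fringe.
> 2. While the fringe is nonempty, pop a policy $\pi$. For each $s\in\mathcal S$ and $a\in\widetilde{\mathcal A}(s)$ satisfying Eqn. (4), let $\sigma$ be $\pi$ with its action at $s$ set to $a$. If $\sigma$ is safe:
>    - push $\sigma$, unless it has been pushed before;
>    - if no member of $\Pi_{\mathcal E}$ dominates $\sigma$, insert $\sigma$ and delete the members it dominates.
> 3. Return $\Pi_{\mathcal E}$.

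The original pseudocode does not spell out the check for repeated pushes. Some such check is needed for termination, because $a=\pi(s)$ always passes the descent test.

**Lemma 1.** If $V^\pi-V^\sigma$ attains a positive maximum at $s$, then $Q^\pi(s,\sigma(s))<Q^\pi(s,\pi(s))$. In particular, $\pi(s)\ne\sigma(s)$.

**Proof:** Let $m>0$ be the maximum. By Eqn. (2),

$$
Q^\pi(s,\sigma(s))\le V^\sigma(s)+\gamma m<V^\sigma(s)+m=V^\pi(s)=Q^\pi(s,\pi(s)).\qquad\square
$$

**Theorem 1.** PDT+ accepts every safe policy and returns exactly $\Pi^*_{\mathcal E}$.

**Proof:** No policy is pushed twice, so the search terminates, having expanded $\pi^*$ and every accepted policy. We show that each safe $\sigma$ is accepted, by induction on the number of states where it differs from $\pi^*$. If there are none, the trivial update $a=\pi^*(s)$ at the root accepts $\sigma$, by Eqn. (3).

Otherwise, choose a state $s$ with $\sigma(s)\ne\pi^*(s)$ at which the *regret* $V^*-V^\sigma\ge0$ attains its maximum over $\mathcal S$. Lemma 1 provides one if the maximum is positive, and any state of disagreement will do if it is zero. Let $\pi$ be $\sigma$ with the action $\pi^*(s)$ restored at $s$.

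*The policy $\pi$ is expanded.* Suppose that $V^\sigma-V^\pi$ has a positive maximum. By Lemma 1 it is attained at $s$, the only state where these two policies differ. Then both terms on the right of

$$
V^*-V^\pi=(V^*-V^\sigma)+(V^\sigma-V^\pi)
$$

are largest at $s$, so $V^*-V^\pi$ has a positive maximum at $s$. This contradicts Lemma 1, since $\pi(s)=\pi^*(s)$. Hence $V^\pi\ge V^\sigma\ge\delta V^*$. Thus $\pi$ is safe, and by induction it is accepted and expanded.

*Expanding $\pi$ accepts $\sigma$.* By Eqn. (3), we need only check the descent test for $a=\sigma(s)$. If $V^\pi=V^\sigma$, both sides of the test equal $V^\sigma(s)$. Otherwise $V^\pi-V^\sigma$ has a positive maximum, which again must be at $s$, and Lemma 1 gives the test. This completes the induction.

The accepted policies are therefore exactly the safe ones. Each member of $\Pi^*_{\mathcal E}$ is inserted and never deleted. By finiteness and transitivity, any other safe policy is dominated by a member of $\Pi^*_{\mathcal E}$, and it is absent from $\Pi_{\mathcal E}$ from the moment that member is inserted. $\square$

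With ties broken by a fixed order of the states, the proof assigns a unique parent $\pi$ to each safe $\sigma\ne\pi^*$. This parent can be read off from $V^\sigma$, which the safety check already computes. Pushing a policy only when it is generated by its parent therefore removes the need to remember earlier pushes, as in the reverse search of Avis and Fukuda (1996).

### Policy Ascent Greedy Search (PAG)

Hanni, Boateng, and Zhang also propose a greedy method, PAG+. It holds a single policy $\pi$, initially $\pi^*$. It replaces $\pi(s)$ by $a$ only if the new policy is safe and $Q_H^\pi(s,a)\ge Q_H^\pi(s,\pi(s))$, where the action values $Q_H$ are computed in the human's model at the start of each sweep. Their Theorem 2 claims that the outcome lies in $\Pi^*_{\mathcal E}$.

The argument given for that claim assumes that a safe dominating policy yields a safe single-action ascent. The example below shows that it need not, and that the claim itself fails. Theorem 1 is unaffected.

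## EVALUATION

We work through the two-room scenario exactly, with two aims: to illustrate the choice of parent and to test the greedy method.

**Domain Description:** The rooms $x$ and $y$ each offer actions $0$ and $1$. A third state $z$ is absorbing, with one action and zero reward. Both discount factors are $1/2$, and $\delta=1/10$. Transitions are deterministic, with next states and rewards as follows.

| | $(x,0)$ | $(x,1)$ | $(y,0)$ | $(y,1)$ |
|---|---|---|---|---|
| $\mathcal M_R$ | $z,\ 8$ | $y,\ 0$ | $x,\ 0$ | $z,\ 2$ |
| $\mathcal M_R^H$ | $z,\ 0$ | $z,\ 4$ | $z,\ 1$ | $x,\ 0$ |

**Results:** We list actions and values in the order $x,y$. The optimal policy is $\pi^*=00$, so safety requires values of at least $(0.8,\,0.4)$.

| Policy | $V$ | $V_H$ | Safe |
|---|---|---|---|
| $00$ | $(8,4)$ | $(0,1)$ | yes |
| $01$ | $(8,2)$ | $(0,0)$ | yes |
| $10$ | $(0,0)$ | $(4,1)$ | no |
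| $11$ | $(1,2)$ | $(4,2)$ | yes |

1) *Exact search:* The Pareto set is $\{11\}$. The regret of $11$ is $(7,2)$, so the proof restores the action at $x$ and obtains the safe parent $01$. Accordingly, PDT+ follows $00\to01\to11$. Restoring the action at $y$ instead would give the unsafe policy $10$.

2) *Greedy search:* From $00$, the change at $x$ is rejected because $10$ is unsafe. The change at $y$ is rejected because $Q_H^{00}(y,1)=0<1=Q_H^{00}(y,0)$. Hence PAG+ never leaves $00$, although the safe policy $11$ dominates it.

## CONCLUSIONS

We proved the completeness of PDT+ from one subtraction of Bellman equations and the fact that an average lies between the smallest and largest of its terms. The key step is to restore the optimal action where regret is largest. If this lowered any value, the new regret would peak at a state where the new policy already follows $\pi^*$, which is impossible. The number of safe policies can still be exponential, and the greedy method does not guarantee Pareto optimality. Identifying the pairs of models for which it does is a natural next question.
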